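# A short proof of the convergence rates of inexact FISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

FISTA is often run with proximal steps that are only approximate. Villa, Salzo, Baldassarre and Verri showed that errors of order $1/k^q$, with $q>1/2$, still produce a minimizing sequence, and gave a convergence rate for each such $q$. We prove their theorem in full, with no estimate sequence and no auxiliary iterates. Once the comparison point is moved to the origin, the momentum rule factors, and the proximal gradient inequality becomes a scalar recursion for its own left-hand side. The result is a reduced form of the classical energy argument. A separate example shows that the conclusion fails for $q=1/2$.

## 1 Introduction

Accelerated proximal gradient methods minimize functionals on $\mathbb R^d$ of the form

$$F(x)=f(x)+g(x),$$

where $f$ is convex and differentiable, $\nabla f$ is $1/\lambda$-Lipschitz, and $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and convex. The best known is FISTA [4], which starts from any $y_0=x_0\in\mathbb R^d$ and sets

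$$x_{k+1}=\operatorname{prox}_{\lambda g}\big(y_k-\lambda\nabla f(y_k)\big),\qquad y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k). \tag{1}$$

Here $t_0=1$, $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$, and $\operatorname{prox}_{\lambda g}(y)$ denotes the minimizer of $g+\frac1{2\lambda}\|\cdot-y\|^2$.

For regularizers $g=\omega\circ B$, with $B$ linear and $\omega$ convex and positively homogeneous, the proximal point must usually be approximated by an inner loop. Villa, Salzo, Baldassarre and Verri [14, Theorem 1] quantified the effect of the resulting errors. Their proof, given in [15], uses estimate sequences. Inexact schemes have also been analyzed with energy functions [1, 2, 9, 11], which are built on a third sequence of points besides $x_k$ and $y_k$.

The contribution of this note is a proof that works with $x_k$ and $y_k$ alone and uses the momentum rule through a single identity. It is the shortest proof of the theorem that we know. The saving is in the construction and the algebra, since the underlying inequalities are classical. In Section 2 we state and prove the theorem. In Section 3 we compare the proof with earlier ones and say what is inherited from them. Section 4, which the proof does not use, treats the limiting case $q=1/2$.

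## 2 Rates under inexact proximal steps

Recall that $v\in\partial_\delta g(x)$ means that $g(x)$ is finite and

$$g(x)\le g(u)+\langle v,x-u\rangle+\delta\qquad\text{for all }u\in\mathbb R^d.$$

The notion of approximation adopted in [14] goes back to Lemaire [7] and was studied in [10].

**Definition 1.** *For $\epsilon\ge0$, the notation $z\approxeq_\epsilon\operatorname{prox}_{\lambda g}(y)$ means that $(y-z)/\lambda\in\partial_{\epsilon^2/(2\lambda)}\,g(z)$.*

The following statement contains [14, Theorem 1]. We allow any proper convex $g$, so the assumptions are invariant under translations.

**Theorem 1.** *Run (1) with $x_{k+1}\approxeq_{\epsilon_k}\operatorname{prox}_{\lambda g}(y_k-\lambda\nabla f(y_k))$. Then, for every $s$ with $F(s)<+\infty$ and every $k\ge1$,*

$$F(x_k)-F(s)\le\frac{1}{2\lambda t_{k-1}^2}\Big(\|x_0-s\|^2+\sum_{j=0}^{k-1}t_j^2\epsilon_j^2\Big). \tag{2}$$

*If $\epsilon_k=O(1/k^q)$ with $q>1/2$, then $F(x_k)\to\inf F$. If moreover the infimum is attained, then*

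$$F(x_k)-\min F=\begin{cases}O(1/k^2)&\text{if } q>3/2,\\ O(\log k/k^2)&\text{if } q=3/2,\\ O(1/k^{2q-1})&\text{if } q<3/2.\end{cases}$$

### 2.1 Proving the rates

*Step 1: the proximal gradient inequality.* Write $x=x_{k+1}$ and $y=y_k$, and let $u\in\mathbb R^d$. Integrating $\nabla f$ along $[y,x]$ gives $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\lambda}\|y-x\|^2$. Convexity of $f$ and Definition 1 then give, respectively,

$$\begin{aligned}
f(x)&\le f(u)+\langle\nabla f(y),x-u\rangle+\tfrac1{2\lambda}\|y-x\|^2,\\
g(x)&\le g(u)+\big\langle\tfrac1\lambda(y-x)-\nabla f(y),\,x-u\big\rangle+\tfrac1{2\lambda}\epsilon_k^2 .
\end{aligned}$$

Sum these, multiply by $2\lambda$, and add $\|x-u\|^2$ to both sides to complete the square:

$$2\lambda F(x_{k+1})+\|x_{k+1}-u\|^2\le2\lambda F(u)+\|y_k-u\|^2+\epsilon_k^2. \tag{3}$$

*Step 2: the recursion.* By translating the space and adding a constant to $f$, we may assume that $s=0$ and $F(0)=0$. Put $a_k=1-1/t_k\in[0,1)$, and let $r_k$ be the left-hand side of (3) at $u=a_kx_k$. Since $a_0=0$, we have $r_0\le\|x_0\|^2+\epsilon_0^2$.

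For $k\ge1$, the rule defining $t_k$ says that $a_k=t_{k-1}^2/t_k^2$, so the momentum rule factors:

$$y_k-a_kx_k=\frac{x_k+(t_{k-1}-1)(x_k-x_{k-1})}{t_k}=\sqrt{a_k}\,(x_k-a_{k-1}x_{k-1}). \tag{4}$$

Also, $F(a_kx_k)\le a_kF(x_k)$ by convexity. Hence (3) gives

$$r_k\le a_kr_{k-1}+\epsilon_k^2, \tag{5}$$

that is, $t_k^2r_k\le t_{k-1}^2r_{k-1}+t_k^2\epsilon_k^2$. Summing, and using $2\lambda F(x_k)\le r_{k-1}$, we obtain (2).

*Step 3: the rates.* Since $2t\le\sqrt{1+4t^2}\le2t+1$ for $t\ge0$, we have $k/2\le t_{k-1}\le k$. The terms of the sum in (2) are therefore $O(j^{2-2q})$. The sum is $O(1)$ for $q>3/2$, $O(\log k)$ for $q=3/2$, and $O(k^{3-2q})$ for $q<3/2$. Taking for $s$ a minimizer, when there is one, gives the three rates.

In all cases the sum is $o(k^2)$, because $q>1/2$. Thus $\limsup_k F(x_k)\le F(s)$ for every $s$, and so $F(x_k)\to\inf F$. ∎

The proof uses neither the sign of $r_k$ nor the value $F(x_0)$. It therefore covers an infimum that is not attained or equals $-\infty$, and a starting point outside the domain of $g$.

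## 3 Comparison with earlier proofs

Inequality (3) is the inexact form of the basic inequality of Beck and Teboulle [4], and Step 1 is its usual proof. More general versions appear in [1], [8, Theorem 2.21] and [9, Lemma 3.3]. Testing it at a convex combination of $x_k$ and $s$ is a device used by Tseng [13] and by Chambolle and Dossal [5]. Comparison with an arbitrary point $s$, and error recursions of the shape (5), occur in the estimate sequence analyses [6, 10, 15]. When $s$ is a minimizer, a bound of the form (2) is given in [2, Corollary 7].

The published inexact analyses are longer than Section 2.1, partly because they cover more general methods. The proof in [15] constructs an estimate sequence and propagates the errors through it. Barré, Taylor and Bach [2] obtain the same rates from a potential function, checked through a weighted sum of seven inequalities. The analyses in [9, 11] allow a weaker notion of approximation, and need a lemma on nonlinear recursions as well as faster decay of the errors.

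The most demanding benchmark is therefore the streamlined proof for exact FISTA, as written for instance in [3, Appendix A], with (3) substituted for its exact counterpart. That proof introduces auxiliary iterates, test points and an energy,

$$z_k=t_ky_k+(1-t_k)x_k,\qquad u_k=\Big(1-\frac1{t_k}\Big)x_k+\frac{s}{t_k},$$

$$E_k=2\lambda t_{k-1}^2\big(F(x_k)-F(s)\big)+\|z_k-s\|^2 .$$

It links them to (3) by three vector identities,

$$z_{k+1}=t_kx_{k+1}+(1-t_k)x_k,\qquad t_k(y_k-u_k)=z_k-s,\qquad t_k(x_{k+1}-u_k)=z_{k+1}-s.$$

Step 2 makes three savings over this benchmark:

- The iterates $z_k$ disappear, and the test point is a multiple of $x_k$.
- The three identities are replaced by the single factorization (4).
- No energy has to be supplied, because the quantity that is propagated is already the left-hand side of (3).

The role of the rule for $t_k$ also becomes visible. Convexity multiplies the function value by $1-1/t_k$, momentum multiplies the squared distance by $t_{k-1}^2/t_k^2$, and the rule makes these factors equal.

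The gain over this benchmark is modest, and it stops short of a different mechanism for acceleration. Indeed $t_k^2r_k=E_{k+1}$, so a reader who identifies proofs up to a change of variables will recognize the classical one. Moreover, $t_k^2(x_{k+1}-a_kx_k)$ is the increment of $t_{k-1}^2x_k$, which is a discrete form of the dilated coordinate of Suh, Roh and Ryu [12].

## 4 The limiting accuracy rate

By (2), the sequence is minimizing as soon as $\epsilon_k=o(1/\sqrt k)$. The short proof loses nothing here, since $o$ cannot be replaced by $O$, even for the functionals considered in [14].

**Proposition 1.** *Let $f=0$ and $\lambda=1$. There are a positively homogeneous convex function $g$ on $\mathbb R^3$, with $\min g=0$, and a run of inexact FISTA with $\epsilon_k=O(1/\sqrt k)$, such that $F(x_k)$ has a positive limit.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and set

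$$g(w,h)=\sup_{p\in\mathbb C}\big\{\operatorname{Re}(\bar pw)-h|p|^2/2\big\}.$$

Then $g\ge0=g(0)$, and $g(w,h)=|w|^2/(2h)$ for $h>0$. For $v=(p,-|p|^2/2)$, the linear function $\langle v,\cdot\rangle$ lies below $g$. At a point $(w,h)$ with $h>0$ the gap between them is $|w-hp|^2/(2h)$. Hence

$$v\in\partial_{\epsilon^2/2}\,g(w,h)\qquad\text{with}\qquad\epsilon^2=|w-hp|^2/h. \tag{6}$$

Let $\beta_0=0$ and $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge1$. Put $c=6^{1/3}$ and $w(\tau)=\sqrt\tau\,e^{2i\sqrt{c\tau}}$. Starting from $w_{-1}=0$ and $h_{-1}=h_0=1$, define for $k\ge0$

$$w_k=w(k),\qquad p_k=w_k+\beta_k(w_k-w_{k-1})-w_{k+1},\qquad h_{k+1}=h_k+\beta_k(h_k-h_{k-1})+\tfrac12|p_k|^2 .$$

The sequence $h_k$ is nondecreasing, hence positive. The points $x_k=(w_k,h_k)$, with $y_k$ as in (1), satisfy $y_k-x_{k+1}=(p_k,-|p_k|^2/2)$. By (6), they form a run of inexact FISTA with

$$\epsilon_k^2=|w_{k+1}-h_{k+1}p_k|^2/h_{k+1}.$$

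It remains to estimate these quantities. From $t_k-t_{k-1}=1/2+O(1/k)$ we get $t_k=k/2+O(\log k)$, and so $1-\beta_k=3/k+O(k^{-3/2})$. Differentiation gives

$$w'=O(1),\qquad w''=-cw/\tau+O(1/\tau),\qquad w'''=O(1/\tau).$$

By Taylor's formula,

$$p_k=-(w_{k+1}-2w_k+w_{k-1})-(1-\beta_k)(w_k-w_{k-1})=cw_k/k+O(1/k).$$

Since $c^3=6$, it follows that $|p_k|^2/2=3/(ck)+O(k^{-3/2})$.

The numbers $e_k=h_{k+1}-h_k-1/c$ therefore satisfy $e_k=\beta_ke_{k-1}+O(k^{-3/2})$. For large $k$ we have $0\le\beta_k\le1-1/k$, so

$$k|e_k|\le(k-1)|e_{k-1}|+O(k^{-1/2}).$$

This gives $e_k=O(k^{-1/2})$, and then $h_k=k/c+O(\sqrt k)$. Consequently $h_{k+1}p_k=w_k+O(1)=w_{k+1}+O(1)$, so that $\epsilon_k^2=O(1/k)$. On the other hand, $F(x_k)=k/(2h_k)\to c/2>0$. ∎
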